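# The Measure of Non-convexity as an Approximation Threshold in Two-stage Adjustable Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas, Goyal and Lu proved that a static solution approximates a two-stage adjustable robust packing problem within a factor $\rho(\mathcal U)$, a measure of non-convexity attached to the set $\mathcal U$ of constraint matrices. We show that the same quantity limits all polynomial-time algorithms. Suppose first that the objective ranges over a polyhedral set given in the input. For *every* well-scaled sequence of convex sets whose measure grows polynomially in their size, the optimal value cannot be approximated within $\rho(\mathcal U)^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under the non-uniform exponential time hypothesis, no growth condition is needed, and the static guarantee can be improved by at most a polylogarithmic factor. For block-diagonal products of any fixed convex set, the approximation threshold is exactly $\rho(\mathcal U)$ unless $\mathrm P=\mathrm{NP}$. Suppose next that the objective is known. For every integer $K\ge2$, the threshold on polyhedral sets with $\rho(\mathcal U)\le K$ is exactly $K$ unless $\mathrm P=\mathrm{NP}$. For semidefinite representable sets this remains true with $K$ a fixed power of the dimension. The bounds for a known objective also apply to finding a first-stage decision, unless $\mathrm{NP}=\mathrm{RP}$.

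## 1 Introduction

In adjustable robust optimization, some decisions are postponed until the uncertain data have been observed (Ben-Tal et al. [9]). The resulting problems are usually intractable, so one restricts the way in which later decisions may depend on the data. This raises two questions. How much does a given restriction lose, and could another efficient method lose less?

For covering problems with an uncertain right hand side, both answers are known for a budget of uncertainty set. El Housni and Goyal [14] show that affine policies match the hardness bound of Feige et al. [15].

For packing problems with an uncertain constraint matrix, Bertsimas, Goyal and Lu [10] answer the first question for static solutions and arbitrary convex sets. They transform the set $\mathcal U$ of matrices into a set $T(\mathcal U,h)$ of vectors. The worst-case loss is the factor $\rho(\mathcal U)$ by which such a set can fail to be convex, and independent uncertainty in the objective does not increase it.

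Less is known about the second question. For column-wise and constraint-wise sets, Awasthi, Goyal and Lu [6] prove $\Omega(\log n)$ hardness and a polylogarithmic guarantee for static solutions. For general sets they obtain hardness $2^{\log^{1-\epsilon}m}$, assuming that NP has no quasi-polynomial-time algorithms. El Housni and Goyal [13] give instances on which polynomially many static pieces do little better than one. Since $\rho(\mathcal U)$ can be as large as the dimension, these results leave room for algorithms that are far better than static solutions. They also concern specially constructed sets, and say nothing about the set that a modeler has chosen.

In this paper, we show that $\rho(\mathcal U)$ answers the second question as well.

### 1.1 Our models

We use the model of [10, Section 5]:

$$
z_{\rm AR}=\max_{x\ge0}\ \Big(c^Tx+\min_{B\in\mathcal U,\ d\in\mathcal D}\ \max_{y\ge 0}\{d^Ty \mid Ax+By\le h\}\Big). \tag{1.1}
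$$

Here $c\ge 0$ and $h\ge0$, and $A$ may have entries of either sign. The sets $\mathcal U\subseteq\mathbb R_+^{m\times n}$ and $\mathcal D\subseteq\mathbb R^n_+$ are nonempty, convex and compact. As in [10], $\mathcal U$ is down-monotone in the nonnegative orthant without loss of generality. We assume that no column vanishes on all of $\mathcal U$. The objective is *known* if $\mathcal D$ is a single point.

The static problem chooses one $y$ for all $(B,d)$, and its value is denoted by $z_{\rm Rob}$. For $h>0$, let

$$
T(\mathcal U,h)=\{B^T\mu\mid B\in\mathcal U,\ \mu\ge0,\ h^T\mu=1\},
$$

$$
\kappa(S)=\min\{\alpha\mid \operatorname{conv}(S)\subseteq\alpha S\},\qquad \rho(\mathcal U)=\sup_{h>0}\kappa(T(\mathcal U,h)).
$$

Theorem 5 of [10] states that

$$
z_{\rm Rob}\le z_{\rm AR}\le\rho(\mathcal U)\,z_{\rm Rob}. \tag{1.2}
$$

The static problem is tractable whenever linear optimization over $\mathcal U$ and $\mathcal D$ is tractable.

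An algorithm has *ratio* $r$ if it returns a number in $[z_{\rm AR}/r,\ z_{\rm AR}]$. This covers any method that computes a policy together with a bound on its worst-case profit.

We call a set *polyhedral* if it is given as a linear image of a rational polytope described by inequalities. We call it *semidefinite representable* if linear matrix inequalities are also allowed.

Let $\beta_{ij}=\max_{B\in\mathcal U}B_{ij}$. For $N\ge2$, the set $\mathcal U$ has *size at most $N$* if $m,n\le N$ and every nonzero $\beta_{ij}$ lies in $[2^{-N},2^N]$. A sequence $(\mathcal U_N)$ is *well-scaled* if each $\mathcal U_N$ has size at most $N$. This does not restrict the number of facets or extreme points of the sets.

We write $e$ for the all-ones vector and $\Delta_K$ for the probability simplex in $\mathbb R^K$. Logarithms are binary. A *formula of size $\nu$* is a 3CNF formula with at most $\nu\ge2$ variables and at most $\nu$ clauses.

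### 1.2 Our contributions

**Hardness for every uncertainty set.** Fix any well-scaled sequence $(\mathcal U_N)$, and let a polyhedral $\mathcal D$ be part of the input. If $\rho(\mathcal U_N)\ge N^\delta$, then ratio $\rho(\mathcal U_N)^{1-\epsilon}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. With no growth condition, ratio $\rho(\mathcal U_N)/(\log N)^{C}$ is impossible unless 3SAT has circuits of subexponential size (Theorem 1 and Corollary 1). Thus no structure in $\mathcal U$, such as a single budget constraint or a large symmetry group, permits a substantially better guarantee than (1.2).

**Exact thresholds.** For block-diagonal products of any fixed set $\mathcal U$, with polyhedral $\mathcal D$, ratio $(1-\epsilon)\rho(\mathcal U)$ is NP-hard (Theorem 2). With a known objective, ratio $(1-\epsilon)K$ is NP-hard on polyhedral sets with $\rho(\mathcal U)\le K$, for each integer $K\ge2$. For semidefinite representable sets, $K$ can be a fixed power of the dimension (Theorem 3). For this class of sets, that raises the bound of [6] to a polynomial factor and weakens its assumption to $\mathrm P\ne\mathrm{NP}$.

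**First-stage decisions.** The bounds of Theorem 3 also hold for algorithms that return only $x$ and receive optimal recourse for free, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

**Methods and related work.** For the diagonal sets of [10], problem (1.1) contains $\ell_p$ minimization with $p<1$. It is therefore related to finding sparse solutions of linear systems; see [3, 11, 16] for hardness results. Polynomial-factor hardness has recently been proved for nearest codeword and lattice problems (see [17, 24]). The closest technique that we know of is in [24], which also uses tables of short linear measurements that distinguish nearly all members of a small set. Those reductions control supports over finite fields or the integers. We need to control real probability mass, in a form that can be carried to an arbitrary set $T(\mathcal U,h)$.

Section 3 combines local distributions in the sense of Sherali and Adams [20] with the expanders of Guruswami, Umans and Vadhan [18], in the linear form used by Cheraghchi [12]. Section 4 carries out the expander-walk argument of [1, 2] inside a semidefinite relaxation. Combining expansion with tensor squares of semidefinite solutions is an idea from [4, 7], and encoding proof systems in quadratic programs goes back to [8].

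**Outline.** Section 2 extracts a finite witness of non-convexity from an arbitrary uncertainty set. Section 3 proves hardness for every set. Section 4 proves the exact thresholds, and Section 5 treats first-stage decisions.

## 2 Geometry of the transformation

### 2.1 One-stage models

For $h>0$ and $d\ge0$, let

$$
Q(d)=\min_{B\in\mathcal U}\max_{y\ge0}\{d^Ty\mid By\le h\}=\min\{h^T\alpha\mid B^T\alpha\ge d,\ B\in\mathcal U,\ \alpha\ge0\}.
$$

The function $Q$ is finite, monotone and positively homogeneous. By [10, Lemmas 3 and 11], $T(\mathcal U,h)$ is down-monotone and equals $\{d\ge0\mid Q(d)\le1\}$. Hence $\kappa(T(\mathcal U,h))$ is the supremum of $Q$ over $\operatorname{conv}(T(\mathcal U,h))$. When $A=0$ and $c=0$,

$$
z_{\rm AR}=\min_{d\in\mathcal D}Q(d). \tag{2.1}
$$

Let $\mathcal U^{[J]}$ be the set of block-diagonal matrices whose $J$ blocks are chosen independently from $\mathcal U$.

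**Lemma 1**

1. *$\sqrt{Q(d+d')}\le\sqrt{Q(d)}+\sqrt{Q(d')}$ for all $d,d'\ge0$.*
2. *$\rho(\mathcal U^{[J]})=\rho(\mathcal U)$.*
3. *If some $B^0\in\mathcal U$ satisfies $B\le KB^0$ for all $B\in\mathcal U$, then $\rho(\mathcal U)\le K$.*

*Proof* 1. We may assume $d,d'\ne0$. Let $(B,\alpha)$ and $(B',\alpha')$ attain $Q(d)$ and $Q(d')$. For $0<\theta<1$, nonnegativity gives

$$
\big(\theta B+(1-\theta)B'\big)^T\Big(\frac{\alpha}{\theta}+\frac{\alpha'}{1-\theta}\Big)\ge d+d'.
$$

So $Q(d+d')\le Q(d)/\theta+Q(d')/(1-\theta)$. Minimizing over $\theta$ gives the claim.

2. For $h=(h^1,\dots,h^J)$, the transformed set consists of the vectors $(\theta_1b^1,\dots,\theta_Jb^J)$ with $\theta\in\Delta_J$ and $b^w\in T(\mathcal U,h^w)$. Its convex hull has the same description with $b^w\in\operatorname{conv}(T(\mathcal U,h^w))$. The function $Q$ is additive over blocks, so its supremum on this hull is $\max_w\kappa(T(\mathcal U,h^w))$.

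3. This is the argument of [10, Theorem 4]. A convex combination $\sum_k\theta_kB_k^T\mu_k$ is dominated by $K(B^0)^T\sum_k\theta_k\mu_k$, which lies in $K\cdot T(\mathcal U,h)$. $\square$

Part 1 and Carathéodory's theorem give $\rho(\mathcal U)\le n+1$, so the measure is finite.

**Example 1 (Diagonal sets).** For $\theta\ge1$, let $\mathcal U^\theta$ consist of the nonnegative diagonal $n\times n$ matrices with $\sum_jB_{jj}^\theta\le1$. By [10, Theorem 2], $\rho(\mathcal U^\theta)=n^{1/\theta}$, and for $h=e$ we have $Q(d)=\|d\|_{\theta/(\theta+1)}$. The one-stage problem with a known objective thus has a closed form. A hardness result for (2.1) that covers every $\mathcal U$ must therefore use objective uncertainty.

### 2.2 Witnesses of non-convexity

The measure is nearly attained by the average of a short list of rational vectors.

**Lemma 2** *Let $\mathcal U$ have size at most $N$, and let $0<\epsilon<1$. There are $h>0$, a power of two $K=O(n/\epsilon)$ with $K\ge 2$, and $b_1,\dots,b_K\in T(\mathcal U,h)$ such that*

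$$
Q\Big(\frac1K\sum_{k=1}^K b_k\Big)\ge(1-\epsilon)\rho(\mathcal U).
$$

*The vectors $h$ and $b_k$ are rational, with encoding length polynomial in $N$ and $1/\epsilon$.*

We prove Lemma 2 in Appendix A. At the cost of a constant factor, the list can be chosen so that every half of it is still a witness.

**Lemma 3** *Let $\mathcal U$ have size at most $N$. There are $h>0$, a power of two $K$ with $2\le K=O(n)$, and $b_1,\dots,b_K\in T(\mathcal U,h)$, all of encoding length polynomial in $N$, such that*

$$
Q\Big(\sum_{k\in S}b_k\Big)\ge\frac{K\rho(\mathcal U)}{24}\qquad\text{whenever } |S|\ge K/2. \tag{2.2}
$$

*Proof* Apply Lemma 2 with $\epsilon=1/2$, and write $b(S)=\sum_{k\in S}b_k$. Among index sets $F$ whose cardinality is a power of two, choose one that maximizes $r=Q(b(F))/|F|$. The full list shows that $r\ge\rho(\mathcal U)/2$.

If $|F|=1$, two copies of its vector satisfy (2.2). Otherwise, let $S\subset F$ have cardinality $|F|/2$. By maximality, $Q(b(F\setminus S))\le r|F|/2$. Lemma 1 then gives

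$$
Q(b(S))\ge\Big(1-\frac1{\sqrt2}\Big)^2r|F|\ge\frac{|F|\,\rho(\mathcal U)}{24}.
$$

Monotonicity covers larger subsets, so the list indexed by $F$ has the required property. $\square$

## 3 Hardness for every uncertainty set

In this section, $\mathcal U$ is prescribed, and the formula is encoded in the objective set alone.

**Theorem 1 (Hardness for Every Set)** *There is an absolute constant $c_0$ with the following property. For every $\mathcal U$ of size at most $N$, there is an advice string of length polynomial in $N$. Given this string and a formula $\varphi$ of size $\nu$, one fixed polynomial-time algorithm constructs $h>0$, a polyhedral set $\mathcal D$ and a number $J>0$ such that, for $A=0$ and $c=0$,*

$$
\begin{aligned}
\varphi\text{ is satisfiable}&\ \Longrightarrow\ z_{\rm AR}\le J,\\
\varphi\text{ is unsatisfiable}&\ \Longrightarrow\ z_{\rm AR}\ge J\cdot\frac{\rho(\mathcal U)}{(\nu\log N)^{c_0}}.
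\end{aligned}
$$

**Corollary 1** *Let $(\mathcal U_N)$ be well-scaled, and fix $\epsilon,\delta\in(0,1)$. Consider algorithms for (1.1) with matrix set $\mathcal U_N$ and polyhedral $\mathcal D$ that run in time polynomial in $N$ and the input length.*

1. *If $\rho(\mathcal U_N)\ge N^\delta$ for all large $N$, then ratio $\rho(\mathcal U_N)^{1-\epsilon}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *If the ratio is at most $\rho(\mathcal U_N)/(\log N)^{5c_0+1}$ for all large $N$, then 3SAT on $s$ variables has circuits of size $2^{O(s^{3/4})}$. This contradicts the non-uniform exponential time hypothesis.*
3. *For the sets $\mathcal U^\theta$ with fixed $\theta\ge1$, ratio $n^{(1-\epsilon)/\theta}$ is NP-hard.*

Part 2 is informative only when $\rho(\mathcal U_N)$ exceeds a power of $\log N$. Section 4 treats bounded measures. The main step toward Theorem 1 is the following construction.

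**Lemma 4** *Given a formula $\varphi$ of size $\nu$ and a power of two $K\ge2$, one can construct, in time polynomial in $\nu$ and $K$, a nonempty polyhedral set $P\subseteq\Delta_K$ and an integer $J\le(\nu\log K)^{O(1)}$ such that:*

1. *If $\varphi$ is satisfiable, some $p\in P$ has at most $J$ nonzero coordinates.*
2. *If $\varphi$ is unsatisfiable, every $p\in P$ has at least $K/2$ coordinates of value at least $1/(JK)$.*

The bound $J$ depends only polylogarithmically on $K$. This is why the reduction loses so little of $\rho(\mathcal U)$.

### 3.1 Linear hash functions

We use two results of Guruswami, Umans and Vadhan.

**Expanders** [18, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $a,t$ be positive integers. For $y\in\mathbb F_q$ and a polynomial $f$ of degree less than $\nu$, put

$$
H_y(f)=\big((f^{a^i}\bmod E)(y)\big)_{i=0}^{t-1}\in\mathbb F_q^t.
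$$

Every set $S$ of at most $a^t$ such polynomials satisfies $\sum_y|H_y(S)|\ge\big(q-(\nu-1)(a-1)t\big)|S|$.

**Extractors** [18, Theorem 1.5]. For $s\ge2k$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^s\times[D]\to\{0,1\}^k$, with $D=s^{O(1)}$, that has the following property. Suppose every value of $X$ has probability at most $2^{-2k}$, and $Y$ is independent of $X$ and uniform on $[D]$. Then $\mathrm{Ext}(X,Y)$ is within total variation distance $1/4$ of uniform.

Increase $\nu$ to a power of two, and set

$$
\delta=\nu^{-3},\qquad L=K^2\nu^3,\qquad \ell=2\log L.
$$

Let $a$ be the least power of two with $a\ge\nu^4\ell$, and put

$$
q=a^2,\qquad t=\lceil\ell/\log a\rceil,\qquad \Sigma=\mathbb F_q^t.
$$

Then $L^2\le a^t\le aL^2$, so $|\Sigma|\le a^2L^4$ is polynomial in $\nu$ and $K$. The number $q$ of hash functions is only $(\nu\log K)^{O(1)}$. The field and the polynomial $E$ can be constructed in deterministic polynomial time [21].

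View an assignment $w\in\mathbb F_2^\nu$ as the coefficient vector of a polynomial. Since $a$ is a power of the characteristic, each $H_y:\mathbb F_2^\nu\to\Sigma$ is $\mathbb F_2$-linear. Since $\nu t/a\le\delta$,

$$
\frac1q\sum_y|H_y(S)|\ge(1-\delta)|S|\qquad\text{for all }S\subseteq\mathbb F_2^\nu\text{ with }|S|\le L^2. \tag{3.1}
$$

**Lemma 5** *Let $W$ be a random element of $\mathbb F_2^\nu$. Suppose that $\Pr[W\notin S]\le2\delta$ for some set $S$ with $|S|\le L^2$. Then there are $y\in\mathbb F_q$ and $g:\Sigma\to\mathbb F_2^\nu$ with $\Pr[g(H_y(W))\ne W]\le3\delta$.*

*Proof* List $S$ as $w_1,w_2,\dots$ with probabilities $\pi_1\ge\pi_2\ge\cdots$, and set $\pi_{|S|+1}=0$. Let $g_y$ return the first listed element with the given hash, or $0$ if there is none. Let $\eta_i$ be the fraction of $y$ for which $g_y(H_y(w_i))\ne w_i$.

For a fixed $y$, exactly $|H_y(\{w_1,\dots,w_l\})|$ of the first $l$ elements are recovered. So (3.1) gives $\sum_{i\le l}\eta_i\le\delta l$ for every $l$. Therefore

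$$
\sum_i\pi_i\eta_i=\sum_l(\pi_l-\pi_{l+1})\sum_{i\le l}\eta_i\le\delta\sum_i\pi_i\le\delta.
$$

The error probability, averaged over $y$, is thus at most $3\delta$. $\square$

### 3.2 A linear relaxation

For each clause $C$, let $\psi_C$ be the projection of an assignment onto the variables of $C$. We regard it as an $\mathbb F_2$-linear map into $\Sigma$. Let $\Psi$ consist of these projections and all the maps $H_y$.

Consider the complete binary tree of dyadic intervals of $[\nu]$. We introduce two kinds of *registers*:

- $X_u\in\mathbb F_2$ for each $u\in[\nu]$;
- $X_{I,\psi}\in\Sigma$ for each dyadic interval $I$ and each $\psi\in\Psi$.

Their number $V$ is $(\nu\log K)^{O(1)}$. We impose the rules

$$
\begin{aligned}
&X_{\{u\},\psi}=\psi(X_ue_u),\\
&X_{I,\psi}=X_{I',\psi}+X_{I'',\psi}\quad\text{when }I',I''\text{ are the halves of }I,\\
&X_{[\nu],\psi_C}\text{ encodes an assignment that satisfies }C.
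\end{aligned} \tag{3.2}
$$

A *local solution* gives a probability distribution on the values of each set of at most five registers. These distributions must agree on common registers. Each must give probability zero to any violation of a rule whose registers it contains. Local solutions form a polytope with a description of size polynomial in $\nu$ and $K$. A local solution assigns a well-defined probability to every event that involves at most five registers.

**Lemma 6** *Suppose there is a local solution in which every register has probability at least $1-\delta$ on some set of at most $L$ values. Then $\varphi$ is satisfiable.*

*Proof* Let $\epsilon_i=(4^i-1)\delta$. We claim that for each dyadic interval $I$ of length $2^i$, there are a register $R_I$ and a function $g_I$ with values in $\mathbb F_2^\nu$ such that

$$
\Pr\big[X_{I,\psi}\ne\psi(g_I(R_I))\big]\le\epsilon_i\qquad\text{for every }\psi\in\Psi. \tag{3.3}
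$$

For $I=\{u\}$, take $R_I=X_u$ and $g_I(b)=be_u$.

Now let $I$ have halves $I',I''$ of length $2^i$, and put

$$
W=g_{I'}(R_{I'})+g_{I''}(R_{I''}).
$$

This is a function of two registers. With probability at least $1-2\delta$, it lies in a fixed set of at most $L^2$ vectors. Lemma 5 provides $y$ and $g$ with

$$
\Pr[g(H_y(W))\ne W]\le3\delta. \tag{3.4}
$$

For any $\psi\in\Psi$, consider the joint distribution of the five registers $R_{I'},R_{I''},X_{I',\psi},X_{I'',\psi},X_{I,\psi}$. The induction hypothesis, rule (3.2) and the linearity of $\psi$ give

$$
\Pr[X_{I,\psi}\ne\psi(W)]\le2\epsilon_i. \tag{3.5}
$$

Set $R_I=X_{I,H_y}$ and $g_I=g$. Fix $\psi$, and work in the joint distribution of $R_{I'},R_{I''},R_I,X_{I,\psi}$. Apply (3.5) to $H_y$ and to $\psi$, and use (3.4). Outside an event of probability at most $4\epsilon_i+3\delta=\epsilon_{i+1}$, we have

$$
R_I=H_y(W),\qquad g(H_y(W))=W,\qquad X_{I,\psi}=\psi(W).
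$$

This proves (3.3).

At the root, $\epsilon_{\log\nu}<\nu^2\delta=1/\nu$. By (3.3) and the last rule in (3.2), the random assignment $g_{[\nu]}(R_{[\nu]})$ violates any given clause with probability less than $1/\nu$. All these events depend on the single register $R_{[\nu]}$. A union bound over the clauses shows that some value of this register yields a satisfying assignment. $\square$

**Proof of Lemma 4** If there is no local solution, then $\varphi$ is unsatisfiable, and we return $P=\{e/K\}$ and $J=1$.

Otherwise, encode the values of every register as strings of $s=\log|\Sigma|$ bits, and take the extractor with $k=\log K$. Map each local solution to

$$
p=\frac1V\sum_{X}\big(\text{law of }\mathrm{Ext}(X,Y)\big)\in\Delta_K,
$$

where the sum is over all registers. This map is linear, and we let $P$ be its image. Put $J=\max\{VD,\,2V/\delta\}$, which is $(\nu\log K)^{O(1)}$.

A satisfying assignment determines values of all registers that obey (3.2). The resulting local solution consists of point masses, so $p$ has at most $VD\le J$ nonzero coordinates.

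Suppose $\varphi$ is unsatisfiable, and take any local solution. By Lemma 6, some register $X$ has probability more than $\delta$ outside its $L$ most likely values. Each of those other values has probability at most $1/L$. Conditioned on taking one of them, $X$ takes each value with probability at most $1/(\delta L)=K^{-2}$.

The conditional law of $\mathrm{Ext}(X,Y)$ is therefore within distance $1/4$ of uniform. So at least $K/2$ of its coordinates are at least $1/(2K)$. The same coordinates of $p$ are at least $\delta/(2VK)\ge1/(JK)$. $\square$

### 3.3 Proof of the main theorem

**Proof of Theorem 1** The advice consists of $h,b_1,\dots,b_K$ from Lemma 3. Construct $P$ and $J$ by Lemma 4, and let

$$
\mathcal D=\Big\{\sum_{k=1}^Kp_kb_k\ \Big|\ p\in P\Big\}.
$$

If $\varphi$ is satisfiable, take $p\in P$ with at most $J$ nonzero coordinates. Since $Q(b_k)\le1$, equation (2.1), Lemma 1 and the Cauchy–Schwarz inequality give

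$$
z_{\rm AR}\le\Big(\sum_k\sqrt{p_k}\Big)^2\le J.
$$

If $\varphi$ is unsatisfiable, every $d\in\mathcal D$ dominates $\frac1{JK}\sum_{k\in S}b_k$ for some $S$ with $|S|\ge K/2$. By (2.2),

$$
z_{\rm AR}\ge\frac{\rho(\mathcal U)}{24J}=J\cdot\frac{\rho(\mathcal U)}{24J^2}.
$$

Since $K=O(N)$, we have $24J^2\le(\nu\log N)^{c_0}$ for an absolute constant $c_0$. $\square$

**Proof of Corollary 1** An algorithm with ratio less than $\rho(\mathcal U_N)/(\nu\log N)^{c_0}$ returns a number larger than $J$ exactly when $\varphi$ is unsatisfiable. Together with the advice, it gives circuits of size polynomial in $N$ and $\nu$ for formulas of size $\nu$.

For part 1, take $N$ to be a fixed power of $\nu$ with $N^{\delta\epsilon}>(\nu\log N)^{c_0}$.

For part 2, take $N=2^{\lceil\nu^{1/4}\rceil}$, so that $\nu\log N\le(\log N)^5$. A formula on $s$ variables has size $\nu=O(s^3)$.

For part 3, no advice is needed. Take $h=e$, let $K$ be the largest power of two not exceeding $n$, and let $b_k=e_k$. If $|S|\ge K/2$, then $Q(\sum_{k\in S}e_k)=|S|^{1+1/\theta}\ge Kn^{1/\theta}/8$. So (2.2) holds, and the argument for part 1 becomes a uniform reduction. $\square$

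## 4 Exact thresholds

Theorem 1 loses a factor that depends on the formula. We now remove this loss by using many blocks. Recall that $\rho(\mathcal U^{[J]})=\rho(\mathcal U)$.

**Theorem 2 (Products of an Arbitrary Set)** *Fix $\epsilon\in(0,1)$.*

1. *For every fixed $\mathcal U$ with $(1-\epsilon)\rho(\mathcal U)\ge1$, ratio $(1-\epsilon)\rho(\mathcal U)$ is NP-hard on instances with matrix set $\mathcal U^{[J]}$ and polyhedral $\mathcal D$.*
2. *There is an absolute constant $c_1$ such that the following holds for every well-scaled sequence $(\mathcal U_N)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm has ratio $(1-\epsilon)\rho(\mathcal U_N)$ on all instances with matrix set $\mathcal U_N^{[J]}$, $J\le N^{c_1}$, and semidefinite representable $\mathcal D$.*

**Theorem 3 (Known Objective)** *Fix $\epsilon\in(0,1/2]$, and consider instances with a known objective in which $\mathcal U$ is part of the input.*

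1. *For every fixed integer $K\ge2$, ratio $(1-\epsilon)K$ is NP-hard on polyhedral sets with $\rho(\mathcal U)\le K$.*
2. *There is an absolute constant $\delta_0>0$ such that ratio $(1-\epsilon)K$ is NP-hard on semidefinite representable sets given with an integer $K\ge\max\{\rho(\mathcal U),(mn)^{\delta_0}\}$. In particular, ratio $(mn)^{\delta_0/2}$ is NP-hard.*

By (1.2), static solutions attain ratio $\rho(\mathcal U)$ in Theorem 2 and ratio $K$ in Theorem 3. Both theorems follow from one lemma.

**Lemma 7** *Given a formula $\varphi$ of size $\nu$, an integer $K\ge2$ and $\epsilon\in(0,1)$, one can construct, in time polynomial in $\nu$, $K$ and $1/\epsilon$, an integer $J\le(\nu K/\epsilon)^{O(1)}$ and a compact semidefinite representable set $P\subseteq(\Delta_K)^J$. This set contains $(e/K,\dots,e/K)$ and satisfies:*

1. *If $\varphi$ is satisfiable, then for some $(p^1,\dots,p^J)\in P$ every $p^w$ is a unit vector.*
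2. *If $\varphi$ is unsatisfiable, then every $(p^1,\dots,p^J)\in P$ has $\|p^w-e/K\|_\infty\le\epsilon/K$ for at least $(1-\epsilon)J$ indices $w$.*

*For fixed $K$ and $\epsilon$, a polyhedral set with these properties, with $J$ polynomial in $\nu$, can be constructed in polynomial time.*

### 4.1 A semidefinite relaxation

By the PCP theorem [5], we may assume that either $\varphi$ is satisfiable or every assignment violates at least a fraction $2\eta$ of its clauses, for an absolute constant $\eta>0$. After repeating clauses and adjusting $\eta$, we may also assume that the number of clauses is a perfect square. Let $\mathcal V$ index the clauses.

Powers of the Margulis–Gabber–Galil graphs [19, Section 8] give an explicit regular multigraph on $\mathcal V$ of constant degree. Its normalized adjacency matrix has the form

$$
M=\frac{ee^T}{|\mathcal V|}+M',\qquad\|M'\|\le\eta/4.
$$

Set $\gamma=\epsilon^3/(4K^3)$, and let $t=O(\log(1/\gamma))$ be the least integer with $(1-\eta/4)^t\le\gamma$.

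A *walk set* is the vertex set of a walk with at most $t$ vertices; the empty set is allowed. Let $\mathcal S$ consist of the sets obtained by adding at most one vertex to a walk set.

For every union $Z=S\cup S'$ with $S,S'\in\mathcal S$, introduce a distribution $\mu_Z$ on the assignments to the variables occurring in $Z$. We require:

- $\mu_Z$ is supported on assignments that satisfy all clauses in $Z$.
- Any two distributions have the same marginal on their common variables.
- The matrix $\Gamma$ is positive semidefinite. Its rows and columns are indexed by pairs $(S,a)$, where $S\in\mathcal S$ and $a$ assigns the variables of $S$. Its entry at $((S,a),(S',a'))$ is the probability under $\mu_{S\cup S'}$ of extending both $a$ and $a'$.

This system has size $\nu^{O(1)}2^{O(t)}$, which is polynomial. A satisfying assignment gives a solution consisting of point masses. For any solution, write

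$$
z(Z)=\sum_a\mu_Z(a)^2.
$$

**Lemma 8** *If $\varphi$ is unsatisfiable, every solution satisfies $\mathbb E_W\,z(W)\le\gamma$, where $W$ is the vertex set of a uniformly random walk with $t$ vertices.*

*Proof* We first show that, for every union $Z$ of two walk sets,

$$
\mathbb E_{v\in\mathcal V}\ z(Z\cup\{v\})\le(1-\eta)\,z(Z). \tag{4.1}
$$

Fix $a$ with $\mu_Z(a)>0$, and condition each $\mu_{Z\cup\{v\}}$ on $a$. By consistency, the conditional marginal of a variable is the same for all clauses $v$ that contain it. Give each variable its more likely value, breaking ties arbitrarily. The resulting assignment violates at least a fraction $2\eta$ of the clauses.

For a violated clause $v$, every assignment in the conditional support disagrees with one of these more likely values. It therefore has conditional probability at most $1/2$. Hence the sum of the squared conditional probabilities is at most $1/2$ for such $v$, and at most $1$ for all other $v$. Averaging over $v$, multiplying by $\mu_Z(a)^2$ and summing over $a$ proves (4.1).

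Next, introduce commuting symbols $\xi_v$ with $\xi_v^2=\xi_v$, and let $\xi_S=\prod_{v\in S}\xi_v$. Define a linear functional by $\Lambda(\xi_Z)=z(Z)$. We have

$$
z(S\cup S')=\sum_{a,a'}\Gamma_{(S,a),(S',a')}^{\,2}.
$$

The entrywise square of $\Gamma$ is positive semidefinite by the Schur product theorem. So $\langle f,g\rangle=\Lambda(fg)$ is a positive semidefinite form on the span $\mathcal L$ of the monomials $\xi_S$, $S\in\mathcal S$.

For $u\in\mathcal L^{\mathcal V}$, put $\|u\|^2=\mathbb E_v\langle u_v,u_v\rangle$. This is a Hilbert seminorm. A real matrix acting on the index $v$ increases it by at most its operator norm.

Define $u^0_v=1$ and $u^{i+1}_v=\xi_v(Mu^i)_v$. Then $u^i_v$ is the average of $\xi_W$ over the walks with $i$ vertices that end at $v$. Fix $i<t$, and write $u=u^i$ and $\bar u=\mathbb E_vu_v$. Then

$$
u^{i+1}_v=\xi_v\bar u+\xi_v(M'u)_v, \tag{4.2}
$$

and both terms lie in $\mathcal L$.

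The polynomial $\bar u^2$ is a nonnegative combination of monomials $\xi_Z$ with $Z$ a union of two walk sets. By (4.1),

$$
\mathbb E_v\,\Lambda(\xi_v\bar u^2)\le(1-\eta)\Lambda(\bar u^2)\le(1-\eta)\|u\|^2.
$$

So the first term of (4.2) has seminorm at most $\sqrt{1-\eta}\,\|u\|$.

For $f=(M'u)_v$, the polynomial $(1-\xi_v)f$ lies in $\mathcal L$, and

$$
\Lambda(f^2)-\Lambda(\xi_vf^2)=\Lambda\big(((1-\xi_v)f)^2\big)\ge0.
$$

So the second term of (4.2) has seminorm at most $\|M'u\|\le(\eta/4)\|u\|$. The triangle inequality gives

$$
\|u^{i+1}\|\le\big(\sqrt{1-\eta}+\eta/4\big)\|u^i\|\le(1-\eta/4)\|u^i\|.
$$

Since $\|u^0\|=1$, the Cauchy–Schwarz inequality yields

$$
\mathbb E_W\,z(W)=\mathbb E_v\langle u^t_v,1\rangle\le\|u^t\|\le\gamma.\qquad\square
$$

**Proof of Lemma 7** Let $r$ be the least integer with $r\ge3t$ and $2^r\ge2K/\epsilon$. Encode the assignments on each walk by distinct elements of $\mathbb F_{2^r}$. Fix $g:\mathbb F_{2^r}\to[K]$ with fibers as equal as possible. Each fiber then has relative size within $\epsilon/(2K)$ of $1/K$.

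The indices $w$ are the triples $(W,\alpha,\beta)$, where $W$ is a walk with $t$ vertices and $\alpha,\beta\in\mathbb F_{2^r}$. For a solution of the relaxation, let $p^w$ be the law of $g(\alpha a+\beta)$ when $a$ has law $\mu_W$.

Let $P$ be the convex hull of these families and the uniform family. To represent it, allow all the $\mu_Z$ to have a common total mass $\tau\in[0,1]$, and add $(1-\tau)e/K$ to every $p^w$. This is valid even if the relaxation is infeasible.

Property 1 follows from the solution consisting of point masses.

For property 2, it suffices to treat $\tau=1$, since mixing with $e/K$ only reduces the distance to $e/K$. For uniform $\alpha$ and $\beta$, the elements $\alpha a+\beta$ are uniform and pairwise independent as $a$ varies. For fixed $W$, the coordinate $p^w_k$ therefore has mean within $\epsilon/(2K)$ of $1/K$, and variance at most $z(W)$. Chebyshev's inequality, a union bound over $k$, and Lemma 8 give

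$$
\Pr_w\big[\|p^w-e/K\|_\infty>\epsilon/K\big]\le K\cdot\frac{4K^2}{\epsilon^2}\cdot\gamma=\epsilon.
$$

Finally, suppose $K$ and $\epsilon$ are fixed, so that $t$ is constant. Replace walks by arbitrary $t$-tuples of clauses, keep distributions for all sets of at most $t$ clauses, and drop the semidefinite constraint. This linear system has polynomial size. The proof of (4.1) did not use semidefiniteness, and it now applies to every $Z$ with $|Z|<t$. Applying it $t$ times gives $\mathbb E_W\,z(W)\le(1-\eta)^t\le\gamma$. The rest of the proof is unchanged. $\square$

### 4.2 Proofs of the threshold theorems

**Proof of Theorem 2** Let $\epsilon'=\epsilon/4$. Take $h,b_1,\dots,b_K$ from Lemma 2 and $P$ from Lemma 7, both with accuracy $\epsilon'$. Use the matrix set $\mathcal U^{[J]}$, the right hand side $(h,\dots,h)$, $A=0$, $c=0$, and

$$
\mathcal D=\Big\{\Big(\frac1J\sum_{k}p^w_kb_k\Big)_{w=1}^J\ \Big|\ p\in P\Big\}.
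$$

The blocks are independent, so

$$
z_{\rm AR}=\min_{p\in P}\ \frac1J\sum_wQ\Big(\sum_kp^w_kb_k\Big).
$$

If $\varphi$ is satisfiable, then $z_{\rm AR}\le1$. Otherwise, at least $(1-\epsilon')J$ of the vectors $\sum_kp_k^wb_k$ dominate $\frac{1-\epsilon'}K\sum_kb_k$. In that case

$$
z_{\rm AR}\ge(1-\epsilon')^3\rho(\mathcal U)>(1-\epsilon)\rho(\mathcal U).
$$

For part 1, the data from Lemma 2 are constants, and $P$ can be taken polyhedral. For part 2, take $N=\nu\ge1/\epsilon$ and supply these data as advice. Then $J\le(\nu K/\epsilon')^{O(1)}\le N^{c_1}$. $\square$

**Proof of Theorem 3** Take $P$ from Lemma 7 with accuracy $\epsilon'=\epsilon/4$. Create one column for each $w\in[J]$ and one row for each $(w,k)\in[J]\times[K]$. For $p\in P$, let $B(p)$ have entry $p^w_k$ in row $(w,k)$ and column $w$, and zeros elsewhere. Set

$$
\mathcal U=\{B\mid0\le B\le B(p)\text{ for some }p\in P\},\qquad h=e,\qquad d=e/J,
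$$

with $A=0$ and $c=0$.

Let $B^0$ be the matrix of the uniform family. Every $B\in\mathcal U$ satisfies $B\le KB^0$, so $\rho(\mathcal U)\le K$ by Lemma 1. The columns use disjoint rows, and therefore

$$
z_{\rm AR}=\min_{p\in P}\ \frac1J\sum_w\frac1{\max_kp^w_k}\ \in[1,K].
$$

Lemma 7 now gives

$$
\begin{aligned}
\varphi\text{ is satisfiable}&\ \Longrightarrow\ z_{\rm AR}=1,\\
\varphi\text{ is unsatisfiable}&\ \Longrightarrow\ z_{\rm AR}\ge\frac{1-\epsilon'}{1+\epsilon'}K\ge\Big(1-\frac\epsilon2\Big)K.
\end{aligned} \tag{4.3}
$$

For fixed $K$, the set $\mathcal U$ can be taken polyhedral, which proves part 1. For part 2, take $K=\nu\ge1/\epsilon$. Then $mn=KJ^2\le\nu^{O(1)}$, with an absolute constant in the exponent. $\square$

## 5 First-stage decisions

A good first-stage decision could conceivably be easier to find than the optimal value. We now rule this out in the setting of Theorem 3. Let $\Phi(x)$ denote the expression maximized in (1.1). It is the worst-case profit of $x$ under optimal recourse.

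**Theorem 4** *Fix $\epsilon\in(0,1/2]$, and consider either class of instances in Theorem 3, with a smaller absolute constant $\delta_0$ in part 2. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always finds a feasible $x$ with*

$$
\Phi(x)\ge\frac{z_{\rm AR}}{(1-\epsilon)K}.
$$

*Proof* Given formulas $\varphi_1,\dots,\varphi_G$, build the instance from the proof of Theorem 3 for each of them, with the same $K$. Let $q_g$ be the value of the $g$-th instance.

Join these instances as independent blocks. Introduce first-stage variables $x_1,\dots,x_G\ge0$, with $c=0$ and the constraints

$$
\sum_gx_g\le1,\qquad B^gy^g-x_ge\le0\quad(g=1,\dots,G).
$$

Part 3 of Lemma 1 still gives $\rho\le K$. By homogeneity, $\Phi(x)=\sum_gx_gq_g$.

Suppose exactly one formula $\varphi_{g^*}$ is unsatisfiable. By (4.3), a decision with the stated guarantee satisfies

$$
1+Kx_{g^*}\ge\Phi(x)\ge\frac{1-\epsilon/2}{1-\epsilon}\ge1+\frac\epsilon2.
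$$

So $g^*$ belongs to the list $\{g\mid x_g\ge\epsilon/(2K)\}$. This list has at most $2K/\epsilon$ members, however large $G$ is.

We use this to prune a search, as in work on membership comparability [22]. Let $\varphi$ have exactly one satisfying assignment. Maintain at most $2K/\epsilon$ distinct prefixes of a common length, one of which begins that assignment. Start with the empty prefix.

In each round, extend every prefix by one bit in both ways. For each extended prefix $g$, construct a 3CNF formula $\varphi_g$ that is satisfiable exactly when $\varphi$ has a solution not beginning with $g$. Exactly one of these formulas is unsatisfiable, namely the one for the correct prefix. The preceding step restores the bound on the number of prefixes and retains the correct one.

After at most $\nu$ rounds, we test the remaining assignments and find the solution. Each round has $G\le4K/\epsilon$, so the procedure takes polynomial time. For part 2, take $K=\nu$; the dimensions then remain bounded by a fixed power of $K$.

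By Valiant and Vazirani [23], a polynomial-time algorithm that solves uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$. $\square$

## 6 Conclusion

The measure of non-convexity was introduced to describe the performance of static solutions. Our results show that it also describes the difficulty of the problem. When the objective ranges over a polyhedral input set, and under the complexity assumptions stated above, the static guarantee is optimal up to a polylogarithmic factor on every well-scaled sequence of matrix sets. It is exactly optimal on products of any fixed set. With a known objective, it is exactly optimal as a function of an integer bound on $\rho(\mathcal U)$.

These are worst-case statements, and better methods may exist for particular objective sets. Our polynomial-factor bound for a known objective uses semidefinite representable sets. We have not proved it for polyhedral sets, and we have not determined its best exponent.

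## A Proof of Lemma 2

Let $\zeta=1/\lceil10/\epsilon\rceil$ and $\sigma=1+\zeta$. We use two properties of $\kappa$. It is invariant under positive diagonal scalings. Also, if $S\subseteq\lambda S'$ and $S'\subseteq\lambda'S$, then $\kappa(S)\le\lambda\lambda'\kappa(S')$.

**Choosing the right hand side.** Choose $h>0$ with $\kappa(T(\mathcal U,h))\ge\rho(\mathcal U)/\sigma$. Round its entries up to integer powers $h_i=\sigma^{a_i}$. This loses at most another factor $\sigma$. The exponents $a_i$ may be very large, and we now replace them by small ones.

For $\beta_{ij}>0$, let $\ell_{ij}=\lceil\log_\sigma\beta_{ij}\rceil$, and put

$$
v_j=\min_{i:\ \beta_{ij}>0}(a_i-\ell_{ij}),\qquad s_{ij}=a_i-v_j-\ell_{ij}\ge0.
$$

Every column has an entry with $s_{ij}=0$. Let $g$ be the least integer with $\sigma^g\ge2n^2/\zeta^2$. Consider the following system in unknowns $(a',v')$, with one constraint for each $\beta_{ij}>0$:

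$$
a'_i-v'_j=\ell_{ij}+s_{ij}\quad\text{if }s_{ij}<g,\qquad\qquad a'_i-v'_j\ge\ell_{ij}+g\quad\text{if }s_{ij}\ge g.
$$

It is feasible, since $(a,v)$ solves it. It consists of difference constraints whose right hand sides are integers of magnitude polynomial in $N$ and $1/\epsilon$. Its shortest-path solution is therefore integral and of polynomial magnitude. Take this solution, and let $h'_i=\sigma^{a'_i}$. The vector $h'$ has polynomial encoding length.

Define

$$
S=\operatorname{diag}(\sigma^{v_j})\,T(\mathcal U,h)=\Big\{\Big(\sum_i\mu_iB_{ij}\sigma^{v_j-a_i}\Big)_j\ \Big|\ \mu\in\Delta_m,\ B\in\mathcal U\Big\},
$$

and define $S'$ in the same way from $(a',v')$.

For a given $B$, the coefficients $B_{ij}\sigma^{v_j-a_i}$ and $B_{ij}\sigma^{v'_j-a'_i}$ are equal when $s_{ij}<g$. Otherwise both are at most $\sigma^{-g}$. So every point of $S$ is dominated by a point of $S'$ plus $\sigma^{-g}e$, and conversely.

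Both sets contain $e_j/\sigma$ for every $j$, by the entries with $s_{ij}=0$. Their gauges satisfy part 1 of Lemma 1. Hence $\sigma^{-g}e$ has gauge at most $n^2\sigma^{1-g}\le\zeta^2$ with respect to either set. Applying Lemma 1 again gives $S\subseteq\sigma^2S'$ and $S'\subseteq\sigma^2S$. Therefore

$$
\kappa(T(\mathcal U,h'))\ge\rho(\mathcal U)/\sigma^6.
$$

From now on, $T$ and $Q$ refer to $h'$.

**Choosing the list.** Take $d\in\operatorname{conv}(T)$ with $Q(d)\ge\rho(\mathcal U)/\sigma^7$. By Carathéodory's theorem, $d=\sum_{l=1}^{n+1}\lambda_lt_l$ with $\lambda\in\Delta_{n+1}$ and $t_l\in T$.

Let $K$ be the least power of two with $K\ge\sigma(n+1)/\zeta$. List each $t_l$ exactly $\lceil\lambda_lK/\sigma\rceil$ times. This uses at most $K/\sigma+n+1\le K$ entries, and we fill the remaining entries with zero vectors. The average of the list dominates $d/\sigma$, so its $Q$-value is at least $\rho(\mathcal U)/\sigma^8$.

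**Rounding.** We have $Q(e_j)=\min_{i:\,\beta_{ij}>0}h'_i/\beta_{ij}$, and Lemma 1 gives $Q(e)\le n^2\max_jQ(e_j)$. So there is a rational $\omega>0$ of polynomial encoding length with $\sqrt{Q(\omega e)}\le\zeta/\sigma^5$.

Round every coordinate of every listed vector down to a multiple of $\omega$. The resulting vectors $b_k$ lie in $T$, since $T$ is down-monotone, and they have polynomial encoding length. By Lemma 1 and $\rho(\mathcal U)\ge1$,

$$
\sqrt{Q\Big(\frac1K\sum_kb_k\Big)}\ \ge\ \frac{\sqrt{\rho(\mathcal U)}}{\sigma^4}-\frac{\zeta}{\sigma^5}\ \ge\ \frac{\sqrt{\rho(\mathcal U)}}{\sigma^5}.
$$

Since $\sigma^{-10}\ge1-10\zeta\ge1-\epsilon$, the lemma follows. $\square$
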